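# A Hammersley–Clifford Theorem for Latent Labels on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models for weak supervision postulate one hidden class label, given which the sources interact through a sparse graph. Pseudolikelihood methods learn the graph from small conditional distributions, and each fit is free to use a different hidden variable. We ask when such local hidden variables come from a single label.

Consider $n$ finite-valued sources and a graph of maximum degree $d$. Suppose that in every set of at most $u=(25k^5(d+1)^4)^k$ sources, the connected components are independent given the remaining sources and some $k$-valued variable. This variable may change with the set, and its joint law with the sources must be strictly positive. We prove that a single $k$-valued label then makes the distribution factorize over the graph, once extra edges are allowed among at most $u$ sources. The bound does not depend on $n$, and no genericity or separation is assumed. The extra edges are unavoidable in general.

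We also prove that a strictly positive distribution is a $k$-class model on the graph if and only if each of its conditionals on at most $80k^5(d+1)^3$ sources is one. These results concern exact distributions, and we show that their natural approximate version is false.

## 1 Introduction

Weak supervision replaces hand annotation with many noisy heuristics. Their outputs are combined by a generative model in which an unobserved class label drives all the sources and a graph records their remaining dependencies (Ratner et al., 2016). The label is never seen, so its existence is a hypothesis about the joint law of the sources.

Bach et al. (2017) learn the graph by predicting each source from the others, summing out the label inside each prediction. The $n$ prediction problems are solved separately, and each has its own copy of the label. Their analysis assumes that one label model generated the data. Later recovery guarantees make the same assumption (Varma et al., 2019).

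For fully observed data, local reasoning is justified by the Hammersley–Clifford theorem: a positive distribution that passes every two-variable conditional independence check factorizes globally. A hidden label creates a problem of quantifiers. Local checks can show that *for every* small set of sources *there is* a hidden variable explaining it. Weak supervision needs *one* hidden variable that explains *every* set. The two can differ. In Section 3.1, every one-source fit of the conditionally independent two-class model is exact, although no such model generates the data.

We prove that the quantifiers can be exchanged, for strictly positive laws and bounded-degree graphs, once the sets have a suitable constant size. The resulting label explains all dependencies outside the graph except those among a bounded number of sources (Theorem 1). There are no exceptions if some conditional distribution displays all the classes on enough sources (Corollary 1). In the same setting, we characterize label models exactly by conditionals whose size is polynomial in the degree and the number of classes (Theorem 2). We also show that unlabeled data determine all but a bounded number of the dependencies (Theorem 3).

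The difficulty is that a local decomposition need not be unique, and its classes can merge or separate as the conditioning values change. Our proof chooses a conditional distribution that displays as many well-distinguished classes as possible and uses it to name the classes nearby. If the named classes violated the graph at many sources, we could assemble those violations into a further class. The violations are therefore confined to a bounded set.

## 2 Background

We use the setting of data programming, with any number $k$ of classes. Sources are indexed by $V=\{1,\dots,n\}$. Source $j$ outputs $\lambda_j$ in a finite set $\mathcal X_j$, for instance $\{-1,0,1\}$, where $0$ is an abstention. The vector $\lambda$ has a strictly positive law $p$ on $\mathcal X=\prod_j\mathcal X_j$.

Throughout, $G$ is a graph on $V$ of maximum degree at most $d$, and
$$\Delta=d+1.$$
A function on $\mathcal X$ is *Gibbs* for $G$ if it is a product of strictly positive factors, each depending only on the sources in one clique of $G$. A *$k$-class label model* on $G$ is a joint law $p(\lambda,y)=g_y(\lambda)$ in which $g_1,\dots,g_k$ are Gibbs for $G$. We write $\mathcal M_k(G)$ for the set of its possible marginals,
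$$p(\lambda)=g_1(\lambda)+\dots+g_k(\lambda).\tag{1}$$
A term can be split into proportional parts, so sums of fewer than $k$ terms are included. The factor graphs of Bach et al., with accuracy, correlation and conjunction dependencies, are label models with $k=2$.

The Hammersley–Clifford theorem describes the case $k=1$. A strictly positive $p$ lies in $\mathcal M_1(G)$ if and only if every two nonadjacent sources are independent given all the others (Grimmett, 1973; Besag, 1974). We seek its counterpart for $k\ge2$.

## 3 Markov Properties without Labels

### 3.1 One-Source Fits

Take $n\ge4$ sources with values $\pm1$, fix $a>0$, and let
$$p(\lambda)\propto\cosh\Big(2a\sum_j\lambda_j\Big)+\cosh(2a).$$
This is a mixture of three classes: positive items, negative items, and items on which every source guesses. Its matrix with rows $(\lambda_1,\lambda_2)$ and columns $(\lambda_3,\dots,\lambda_n)$ has rank three. Hence no binary label makes the sources independent.

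Now fix $j$ and put $\sigma=\sum_{i\ne j}\lambda_i$. Then
$$\cosh(2a\sigma+2a\lambda_j)+\cosh(2a)=2\cosh(a\sigma)\cosh(a\sigma+2a\lambda_j).$$
So $p(\lambda_j\mid\lambda_{\setminus j})$ is exactly the conditional of a two-class, conditionally independent model, with accuracy weight $2a$ for source $j$ and $a$ for every other source. All $n$ marginal pseudolikelihood problems admit a perfect fit, but the fits do not come from one label.

### 3.2 The Latent Markov Property

We therefore examine several sources at a time. The *blocks* of a set $U\subseteq V$ are the connected components of the induced graph $G[U]$.

**Definition 1.** The law $p$ is *$(k,u)$-latent Markov* for $G$ if, for every $U$ with $|U|\le u$, there is a random variable $y_U\in\{1,\dots,k\}$ such that:

1. the joint law of $(\lambda,y_U)$ is strictly positive;
2. the blocks of $U$ are mutually independent given $y_U$ and $\lambda_{V\setminus U}$.

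Equivalently, whatever values are fixed outside $U$, the blocks of $U$ follow a strictly positive, conditionally independent model with $k$ classes. No relation is required between the models for different sets or different fixed values.

For $k=1$ and $u=2$, this is the pairwise Markov property. Every law in $\mathcal M_k(G)$ is $(k,u)$-latent Markov for all $u$, with $y_U=y$.

## 4 Analysis

Our main result is a converse to the last observation. For $W\subseteq V$, let $G_W$ be $G$ with all edges inside $W$ added. All proofs are in Appendix A.

**Theorem 1.** Let $G$ have maximum degree at most $d$, and let $u=(25k^5\Delta^4)^k$. If $p$ is $(k,u)$-latent Markov for $G$, then $p\in\mathcal M_k(G_W)$ for some set $W$ of at most $u$ sources.

In particular, one label serves as $y_U$ for every set $U$ disjoint from $W$, however large. The bounds do not depend on the number of sources, their alphabets, the strength of their interactions or the distance between classes.

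The exceptional set disappears when all the classes are visible somewhere. Sets of polynomial size then suffice.

**Corollary 1.** Let $G$ have maximum degree at most $d$. Suppose that for some set $R$ of pairwise nonadjacent sources and some value of the other sources, the conditional law of $\lambda_R$ is a mixture of $k$ strictly positive product distributions with positive weights. Suppose any two of these have different marginals at $12k\Delta^2$ or more sources. Then $p\in\mathcal M_k(G)$ if and only if $p$ is $(k,6k^3\Delta^2)$-latent Markov for $G$.

The accuracy-and-correlation model of Bach et al. meets this visibility condition whenever $24\Delta^3$ sources have nonzero accuracy weights.

We can also remove the exceptional set without a visibility condition, by asking each local model to factorize inside its blocks.

**Theorem 2.** Let $G$ have maximum degree at most $d$, and let $p$ be strictly positive. Then $p\in\mathcal M_k(G)$ if and only if
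$$p(\,\cdot\mid\lambda_{V\setminus U})\in\mathcal M_k(G[U])$$
for every $U$ with $|U|\le80k^5\Delta^3$ and every value of $\lambda_{V\setminus U}$.

Thus, if the label model is wrong, a conditional table on a bounded number of sources refutes it. The theorem also repairs the failure in Section 3.1.

**Corollary 2.** In the setting of Theorem 2, suppose that for each set $U$ of $\min\{n,80k^5\Delta^3\}$ sources there is a model $q^U\in\mathcal M_k(G)$ with
$$q^U(\lambda_U\mid\lambda_{V\setminus U})=p(\lambda_U\mid\lambda_{V\setminus U})\quad\text{for all }\lambda.$$
Then $p\in\mathcal M_k(G)$.

So perfect, separately fitted marginal pseudolikelihoods on sets of this size certify that one label exists.

Finally, we ask how much of the structure is determined by $p$. Call two sources *dependent* in a label model if they are not independent given the label and all other sources.

**Theorem 3.** Suppose two $k$-class label models give the same law of $\lambda$. Their graphs may differ, but each has maximum degree at most $d$. Then there is a set $Z$ of at most $64k^4\Delta^3$ sources such that any pair not contained in $Z$ is dependent in both models or in neither.

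If, in one of the models, every ratio $g_y/g_{y'}$ with $y\ne y'$ depends on more than $64k^4\Delta^3$ sources, then the models are equal up to a permutation of the classes.

## 5 Limits of the Guarantees

Three examples show that the qualifications in Theorem 1 are needed. Each uses sources with values in $\{0,1\}$.

**Proposition 1.**

(a) For every even $d\ge4$ and $n\ge d+2$, there are a graph $G$ of maximum degree $d$ and a $(2,n)$-latent Markov law $p$ such that $p\in\mathcal M_2(G_W)$ implies $|W|\ge d-2$.

(b) Let $G$ have no edges. The law $p\propto1+\sum_j\lambda_j$ is $(k,k)$-latent Markov, but $p\in\mathcal M_k(G_W)$ implies $|W|\ge n-k$.

(c) Let $G$ have no edges, and fix $u$. There is a law whose conditionals on at most $u$ sources are all within a factor $1+e^{-\Omega(n)}$ of two-class, conditionally independent models. Its total variation distance from $\mathcal M_2(G_W)$ is nevertheless at least $1/3-o(1)$ whenever $|W|=o(n)$.

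By (a), the exceptional set must grow with the degree, although the classical theorem needs no degree bound. By (b), one must examine more than $k$ sources at a time. By (c), the theorems do not yield a test from polynomially accurate local conditionals. We make no finite-sample claim. The constants are not optimized, and Theorems 1–3 are informative only when $n$ exceeds them.

## 6 Related Work

Work on structure learning with a hidden class assumes that the class exists. This includes Bach et al. (2017), the robust PCA method of Varma et al. (2019), and the block-structured models of Lee and Gu (2026). Identifiability results such as Allman et al. (2009) and Stanghellini and Vantaggi (2013) also start inside the model.

Closest to our hypothesis is the rank test of Anandkumar et al. (2012). It uses the fact that conditioning a $k$-class model on a separator leaves a matrix of rank at most $k$. Theorem 1 is a converse to a positive, many-block form of that fact.

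Algebraic statistics seeks descriptions of such models in observable terms. Allman et al. (2015) give one for two classes and no edges. Alexandr et al. (2024) study mixtures of decomposable graphical models. Draisma and Kuttler (2014) show that tensors of border rank at most $k$ are defined by equations whose degree depends only on $k$. Their result is the closest in spirit to Theorem 2. It concerns the Zariski closure of the model with no edges and gives no explicit bound. Theorem 2 concerns the strictly positive model itself, allows edges and is explicit. Neither implies the other. We know of no earlier local characterization of $\mathcal M_k(G)$ for general $k$ and bounded-degree $G$.

Several of our tools are borrowed. Lemma 1 is a special case of the splitting theorem of Lovitz and Petrov (2023). We prove it by the stabilizer argument used in Kneser-type theorems (Mirandola and Zémor, 2015). Grouping products by the number of factors on which they differ comes from work on depth-three circuits (Dvir and Shpilka, 2007; Karnin and Shpilka, 2009). Lemma 2 adapts the small-support argument of Shpilka and Volkovich (2015). Möbius inversion is used as in Grimmett (1973).

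## 7 Conclusion and Future Directions

For strictly positive laws and bounded-degree graphs, the existence of a hidden class label is a local property. Hidden variables chosen separately for small sets of sources can be replaced by one label, at the cost of extra edges among boundedly many sources.

Two questions remain open. Can the bounds in Theorem 1 be made polynomial in $k$? Does Corollary 2 have an approximate version? Proposition 1(c) does not settle the second question, because its local models change with the conditioning values.

## References

- Y. Alexandr, J. I. Coons and N. Sturma. Mixtures of discrete decomposable graphical models. arXiv:2401.15950, 2024.
- E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
- E. Allman, J. Rhodes, B. Sturmfels and P. Zwiernik. Tensors of nonnegative rank two. *Linear Algebra Appl.*, 2015.
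- A. Anandkumar, D. Hsu, F. Huang and S. Kakade. Learning high-dimensional mixtures of graphical models. arXiv:1203.0697, 2012.
- S. Bach, B. He, A. Ratner and C. Ré. Learning the structure of generative models without labeled data. *ICML*, 2017.
- J. Besag. Spatial interaction and the statistical analysis of lattice systems. *JRSS B*, 1974.
- J. Draisma and J. Kuttler. Bounded-rank tensors are defined in bounded degree. *Duke Math. J.*, 2014.
- Z. Dvir and A. Shpilka. Locally decodable codes with two queries and polynomial identity testing for depth 3 circuits. *SIAM J. Comput.*, 2007.
- G. Grimmett. A theorem about random fields. *Bull. London Math. Soc.*, 1973.
- Z. Karnin and A. Shpilka. Reconstruction of generalized depth-3 arithmetic circuits with bounded top fan-in. *CCC*, 2009.
- S. Lee and Y. Gu. Beyond local independence: high-dimensional latent class graphical models with shared block structure. arXiv:2606.29631, 2026.
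- B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma*, 2023.
- D. Mirandola and G. Zémor. Critical pairs for the product Singleton bound. *IEEE Trans. Inf. Theory*, 2015.
- A. Ratner, C. De Sa, S. Wu, D. Selsam and C. Ré. Data programming: creating large training sets, quickly. *NIPS*, 2016.
- A. Shpilka and I. Volkovich. Read-once polynomial identity testing. *Comput. Complexity*, 2015.
- E. Stanghellini and B. Vantaggi. Identification of discrete concentration graph models with one hidden binary variable. *Bernoulli*, 2013.
- P. Varma, F. Sala, A. He, A. Ratner and C. Ré. Learning dependency structures for weak supervision models. *ICML*, 2019.

# Appendix A: Proofs

Section A.1 fixes notation and states six lemmas. Sections A.2–A.5 derive the results of the main text. Section A.6 proves the lemmas.

## A.1 Outline and Lemma Statements

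### A.1.1 Notation and Outline

For $T\subseteq V$, let $N[T]$ be $T$ together with its neighbors, so $|N[T]|\le\Delta|T|$. Distance between configurations is Hamming distance.

The *window* $[U,v]$ is the set of $x\in\mathcal X$ that agree with $v$ outside $U$. Its *free set* is $U$. A *subwindow* is a window $[U',v']$ with $U'\subseteq U$ and $v'\in[U,v]$.

A *product* on $[U,v]$ is a positive constant times $\prod_B f_B(x_B)$, where $B$ ranges over the blocks of $U$ and each $f_B$ is strictly positive. Definition 1 says that $p$ is a sum of $k$ products on every window with at most $u$ free sources. We call such a sum a *representation*.

Two products *differ* on a common block if their factors on it are not proportional. For a block consisting of one source, this relation is unaffected by fixing other sources.

For a real function $h$, define the mixed difference
$$\partial_Th(x;o)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,h(x_S,o_{V\setminus S}).$$
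It uses only values of $h$ on $[T,o]$ and depends on $x$ only through $x_T$. It vanishes if $x_j=o_j$ for some $j\in T$. It also vanishes if, on $[T,o]$, $h$ is a sum of functions that each ignore some source in $T$. Möbius inversion gives
$$h(x)=\sum_{T\subseteq\{j:\,x_j\ne o_j\}}\partial_Th(x;o).\tag{2}$$

Lemmas 1–3 control identities between sums of products. For Theorem 1, Lemma 4 defines classes near one configuration. Lemma 5 extends them to all of $\mathcal X$ if they violate the graph at few sources. Otherwise Lemma 6 produces an additional class. Theorem 2 is proved separately, by induction on $n$.

### A.1.2 Lemma Statements

**Lemma 1.** Let $g_1,\dots,g_r$ be products on a window, with $\sum_c\alpha_cg_c\equiv0$ for nonzero reals $\alpha_c$. The terms can be partitioned into groups so that each group sums to zero, and two terms in one group differ on at most $r-2$ blocks.

To *compare* two equal sums of at most $k$ products is to apply Lemma 1 to their difference. By positivity, every group contains terms from both sums. Its two subsums are equal, and any two of its terms differ on fewer than $2k$ blocks.

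**Lemma 2.** Let $f\not\equiv0$ be a real function on $[T,v]$. Suppose $f$ is a linear combination of at most $r$ products on every subwindow whose free set consists of $r$ pairwise nonadjacent sources. Then $f$ is nonzero at some point within distance $(r-1)\Delta$ of $v$.

**Lemma 3.** Suppose two sums of $k$ Gibbs functions for $G$ are equal. Their $2k$ terms can be partitioned into groups, each containing terms from both sums and having equal subsums, with the following property. There is a set $Z$ with $|Z|\le(2k-1)\,4k^3\Delta^3$ such that the ratio of any two terms in one group depends only on the sources in $Z$.

A *probe* of *order* $s\le k$ and *strength* $t$ consists of a window $[R,o]$ and products $f_1,\dots,f_s$ on it such that:

- the sources in $R$ are pairwise nonadjacent;
- $p=f_1+\dots+f_s$ on $[R,o]$;
- any two of the $f_a$ differ at $t$ or more sources.

By fixing unneeded sources, we may take $|R|\le\binom s2t$. A probe of order 1 and any strength exists, with $R=\emptyset$.

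Given a probe and an integer $m$, call a window *near* if it is a subwindow of some $[T,o]$ with $|T|\le m$. Put $R_T=R\setminus N[T]$.

**Lemma 4.** Fix a probe of order $s$ and strength $t\ge\Delta m+10k$. Let $p$ be $(k,u)$-latent Markov with $u\ge m+|R|$. There are positive functions $p_1,\dots,p_s$ on the ball of radius $m$ around $o$ that sum to $p$ and have the following property.

Let $|T|\le m$, let $[U,v]$ be a subwindow of $[T,o]$, and take any representation on $[U\cup R_T,v]$. Its terms can be assigned to classes $1,\dots,s$ so that:

1. a term of class $a$ differs from $f_a$ at fewer than $4k$ sources of $R_T$;
2. on $[U,v]$, the terms of class $a$ sum to $p_a$.

In particular, on every near window, each $p_a$ is a sum of at most $k-s+1$ products.

In the setting of Lemma 4, a *defect* is a nonadjacent pair $\{i,j\}$ such that some $p_a$ is not a product on some near window with free set $\{i,j\}$. Let $W$ be the union of all defects.

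**Lemma 5.** In the setting of Lemma 4, if $|W|+2k\Delta\le m$, then $p\in\mathcal M_k(G_W)$.

**Lemma 6.** In the setting of Lemma 4, suppose $m=15k^5\Delta^3t'$ and $t\ge\Delta m+10kt'$ for an integer $t'\ge1$. If $|W|\ge5k^3\Delta^3t'$, then there is a probe of strength $t'$ and order greater than $s$.

## A.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put $Q=25k^5\Delta^4$ and $t_s=Q^{k-s+1}$ for $1\le s\le k+1$. Let $s\le k$ be the largest integer for which a probe of order $s$ and strength $t_s$ exists. Fix such a probe with $|R|\le\binom s2t_s$, and put $m=15k^5\Delta^3t_{s+1}$. Then
$$t_s-\Delta m=10k^5\Delta^4t_{s+1}\ge10kt_{s+1}.$$
If $s=1$, then $m+|R|=m\le Q^k$. If $s\ge2$, then $m+|R|\le k^2t_s\le Q^k$. So Lemma 4 applies.

If $|W|\ge5k^3\Delta^3t_{s+1}$, Lemma 6 gives a probe of some order $s'>s$ and strength $t_{s+1}\ge t_{s'}$. This contradicts the choice of $s$. Hence $|W|<5k^3\Delta^3t_{s+1}\le Q^k$, and also $|W|+2k\Delta\le m$. Lemma 5 completes the proof. ∎

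*Proof of Corollary 1.* Necessity was noted in Section 3.2. For sufficiency, the hypothesis gives a probe of order $k$ and strength $t=12k\Delta^2$. Take $m=2k\Delta$. Then $t\ge\Delta m+10k$ and $m+\binom k2t\le6k^3\Delta^2$. By Lemma 4, each $p_a$ is a single product on every near window. So $W=\emptyset$, and Lemma 5 applies. ∎

## A.3 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Necessity holds because restrictions of Gibbs functions are Gibbs. For sufficiency, put $\rho=8k^4\Delta^3$ and $w=5k\rho$, so that $2w=80k^5\Delta^3$. We induct on $n$. There is nothing to prove for $n\le2w$, so let $n>2w$.

A *slice* is a set $H=\{x:x_j=z\}$. The restriction of $p$ to a slice inherits the hypothesis. By induction,
$$p=g^H_1+\dots+g^H_k\quad\text{on }H,$$
where each $g_c^H$ is a Gibbs function for $G$ that ignores source $j$. Fix such terms for every slice.

**Step 1: matching terms across slices.** Let $\delta(g,g')$ be the number of sources on which $g/g'$ depends. This is a pseudometric. Fixing the value of source $j$ moves a Gibbs function by at most $\Delta$, because the ratio depends only on $N[j]$.

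Suppose $H$ and $H'$ fix different sources. Fix both sources in all $2k$ terms and apply Lemma 3. The terms fall into groups, each meeting both slices and having equal subsums on $H\cap H'$. Within a group, the original terms are at distance at most $|Z|+2\Delta\le\rho$.

Link any two terms, from any slices, whose distance is at most $\rho$. Call the connected components *classes*. Fix a slice $H$. Every term is within two links of a term of $H$: one link suffices if its slice fixes a different source, and otherwise we pass through a third slice. Hence every class contains a term of every slice.

For a class $a$ and a point $x$, choose a slice $H\ni x$ and let $p_a(x)$ be the sum at $x$ of the terms of $H$ in class $a$. Two distinct slices through $x$ fix different sources, and each of their groups lies in one class. So $p_a$ is well defined. It is positive, and $\sum_ap_a=p$.

**Step 2: a class is almost Gibbs on each slice.** Take a path of links between two terms of $H$. Replace each intermediate term by a term of $H$ within two links of it. This gives a path through terms of $H$ in the same class, with steps of length at most $5\rho$.

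Choose a spanning forest of such steps. It has at most $k-1$ edges. So there is a set $W_H$ with $|W_H|\le w$ such that ratios of same-class terms of $H$ depend only on $W_H$. On $H$, each $p_a$ is therefore a Gibbs function times a positive function of $x_{W_H}$. Consequently,
$$\partial_T\log p_a(\cdot\,;v)\equiv0\tag{3}$$
whenever $v\in H$, the set $T$ omits the source fixed by $H$, and $T$ is neither a clique nor a subset of $W_H$.

**Step 3: some source lies in no forbidden interaction.** Fix $o\in\mathcal X$ and let $H_j=\{x:x_j=o_j\}$. Let $\mathcal T$ be the family of non-cliques $T$ with $\partial_T\log p_a(\cdot\,;o)\not\equiv0$ for some $a$.

The mixed difference over $V$ is the difference of two mixed differences over $V\setminus\{1\}$, each taken inside a slice. Both vanish by (3), since $n-1>\max\{w,\Delta\}$. So $V\notin\mathcal T$.

If $T\in\mathcal T$ and $j\notin T$, then (3) gives $T\subseteq W_{H_j}$. Hence every member of $\mathcal T$ has size at most $w$.

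Suppose the union of $\mathcal T$ had more than $w$ elements. Adding members one at a time gives a subfamily whose union has size in $(w,2w]$. Since $n>2w$, some $j$ lies outside this union. The union is then contained in $W_{H_j}$, a contradiction. Thus some source $j$ belongs to no member of $\mathcal T$.

**Step 4: extension.** For this $j$, the function
$$\tau_a(x)=\exp\sum_{T\ni j}\partial_T\log p_a(x;o)$$
is Gibbs for $G$. By (2), $p_a(x)=\tau_a(x)\,p_a(x_{V\setminus j},o_j)$. Writing $a(c)$ for the class of $g_c^{H_j}$, we obtain
$$p=\sum_{c=1}^k\tau_{a(c)}\,g_c^{H_j}\in\mathcal M_k(G).\qquad∎$$

*Proof of Corollary 2.* On each window with free set $U$, the law $p$ is a constant multiple of $q^U$. It is therefore a sum of $k$ Gibbs functions there and on every subwindow. Apply Theorem 2. ∎

## A.4 Proof of Theorem 3

Both models are Gibbs for the union of their graphs, whose degree is at most $2d$. Lemma 3, with $2\Delta$ in place of $\Delta$, gives groups and a set $Z$ with $|Z|\le64k^4\Delta^3$.

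Sources $i,j$ are dependent exactly when some $g_y$ has a $2\times2$ cross-ratio in $(x_i,x_j)$ different from 1. If $i\notin Z$, terms in the same group have the same cross-ratios, since their ratio ignores $i$. Every group meets both models, which proves the first claim.

Under the additional hypothesis, no group contains two terms of the first model. So there are $k$ groups, each with one term from each model, and those two terms are equal. ∎

## A.5 Proof of Proposition 1

(a) Write $d+2=2h$. Let $G$ be the complete graph on $2h$ sources with a perfect matching removed, together with $n-2h$ isolated sources. Make the isolated sources uniform and independent of everything else.

A subset of the first $2h$ sources is disconnected only if it is one matched pair. Every positive $2\times2$ matrix $M$ is a sum of two positive rank-one matrices: write $M=A(A^{-1}M)$ with $A$ positive and close to the identity. So every positive law on the first $2h$ sources yields a $(2,n)$-latent Markov law.

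If $W$ contains exactly $e$ matched pairs, then $G_W$ has $4^e3^{h-e}$ cliques on these sources, counting the empty one. Sums of two Gibbs functions are then a smooth image of a space of dimension $2\cdot4^e3^{h-e}$. When $h-e\ge3$, this is less than $4^h$, so the image is a null set. A law outside these finitely many null sets requires $|W|\ge2(h-2)=d-2$.

(b) On a window with $b$ free sources, where $1\le b\le k$, the law is proportional to $c+\sum_jx_j=\sum_j(c/b+x_j)$ for some $c\ge1$. This is a sum of at most $k$ products.

Conversely, for any real $c$, writing $c+\sum_{j\le b}x_j$ as a sum of products of one-variable functions takes at least $b$ terms. This is clear for $b=1$. For larger $b$, extend all factors affinely. Some term has a nonconstant factor in $x_b$. Substituting its root removes that term and leaves an expression for $c'+\sum_{j<b}x_j$, so induction applies. Fixing $x_W$ now gives $n-|W|\le k$.

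(c) Mix the laws $\mathrm{Bernoulli}(\beta)^{\otimes n}$ for $\beta=1/4,1/2,3/4$ with equal weights. Consider a window with at most $u$ free sources. If at least half the fixed values are 1, then throughout the window the first component is at most $(3/2)^u(3/4)^{(n-u)/2}$ times the second. Otherwise the same holds for the third component. Dropping the small component gives the local approximation.

Under any law in $\mathcal M_2(G_W)$ with $|W|=o(n)$, the fraction of ones concentrates near at most two values. Under our law it concentrates near three values, each with probability $1/3$. ∎

## A.6 Proofs of Lemmas

*Proof of Lemma 1.* Partition the terms into minimal nonempty groups with sum zero, and let $K$ be one of them. Absorb constants into the $\alpha_c$ so that every factor equals 1 at a chosen base point.

For a block $B$, let $A_B\subseteq\mathbb R^K$ be spanned by the vectors $(f_{c,B}(x_B))_{c\in K}$, where $f_{c,B}$ is the factor of $g_c$ on $B$. This space contains $\mathbf 1$. Let $B_1,\dots,B_l$ be the blocks on which some two terms of $K$ differ. These are exactly the blocks with $A_B\ne\mathbb R\mathbf 1$.

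Put $E_0=\mathbb R\mathbf 1$, and let $E_i$ be the span of coordinatewise products of vectors from $E_{i-1}$ and $A_{B_i}$. The spaces $E_i$ increase. The last one is spanned by the vectors $(g_c(x))_{c\in K}$, so it is orthogonal to $(\alpha_c)_{c\in K}$ and has dimension at most $|K|-1$.

Suppose $E_i=E_{i-1}$, and choose a nonconstant $a\in A_{B_i}$. Multiplication by $a$ preserves $E_{i-1}$, and therefore preserves $E_l$. So does multiplication by any polynomial in $a$, including the indicator of one of its level sets $K'$. Then $\sum_{c\in K'}\alpha_cg_c\equiv0$, contradicting minimality. Every inclusion is thus strict, and $l\le|K|-2$. ∎

*Proof of Lemma 2.* Let $x$ be a point nearest to $v$ with $f(x)\ne0$. If they differ at more than $(r-1)\Delta$ sources, then $r$ of those sources, $j_1,\dots,j_r$, are pairwise nonadjacent. On $[\{j_1,\dots,j_r\},x]$ write $f=\sum_{c\le r}\alpha_cg_c$.

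In coordinate $j_c$, apply the functional $\phi\mapsto\phi(x_{j_c})-\gamma_c\phi(v_{j_c})$, with $\gamma_c$ chosen to annihilate the factor of $g_c$. Together these $r$ functionals send $f$ to zero. Their value is also $f(x)$ plus a combination of values of $f$ at points closer to $v$, all of which vanish. This is a contradiction. ∎

*Proof of Lemma 3.* Link two terms if their ratio depends on at most $4k^3\Delta^3$ sources. Take the connected components as groups. The ratios along a spanning forest give a set $Z$ of the stated size. It remains to show that each group has equal subsums. Positivity then forces it to meet both sums.

Choose a set $J$ of sources at pairwise graph distance at least 4 as follows. For each unlinked pair of terms, add $2k-1$ sources on which their ratio depends. This can be done greedily, since fewer than $4k^3$ sources are chosen in all and each excludes at most $\Delta^3$.

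Fix any $x$. The blocks of $N[J]$ are the sets $N[j]$ for $j\in J$, and every term is a product on $[N[J],x]$. The effect of changing source $j$ on a ratio of Gibbs functions is determined by the values on $N[j]$. So if a ratio depends on $j\in J$, the two terms differ on the block $N[j]$, whatever $x$ is.

Unlinked terms therefore differ on at least $2k-1$ blocks. The vanishing subsums provided by Lemma 1 on this window consist of pairwise linked terms. Each of our groups is a union of them, and hence has equal subsums at $x$. ∎

*Proof of Lemma 4.* Fix $T$, $[U,v]$ and a representation as in the statement. Each source of $R_T$ is a block by itself in both $U\cup R_T$ and $T\cup R_T$. Any two of the $f_a$ differ at $t-\Delta m\ge10k$ or more sources of $R_T$.

Choose an auxiliary representation on $[T\cup R_T,o]$. Compare it with the given representation on $[R_T,v]$, and with $\sum_af_a$ on $[R_T,o]$. It follows that each given term differs from some $f_a$ at fewer than $4k$ sources of $R_T$. This $a$ is unique, and we call it the class of the term. The same two comparisons show that every class occurs. This proves the first property.

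For $x$ within distance $m$ of $o$, let $T(x)=\{j:x_j\ne o_j\}$. Fix a representation on $[R_{T(x)},x]$, and assign classes as above with $T=T(x)$ and $U=\emptyset$. Define $p_a(x)$ as the sum at $x$ of its terms of class $a$. Then $p_a>0$ and $\sum_ap_a=p$.

For the second property, let $x\in[U,v]$. Since $T(x)\subseteq T$, we have $R_T\subseteq R_{T(x)}$. On $[R_T,x]$, compare the given representation with the one defining $p_a(x)$. Terms of different classes differ at more than $10k-8k=2k$ sources of $R_T$. So each group lies in one class, and the class sums agree at $x$. ∎

*Proof of Lemma 5.* For $|T|\le m$, put $\psi_T^a=\partial_T\log p_a(\cdot\,;o)$. If $T$ is not a clique of $G_W$, it contains a nonadjacent pair $\{i,j\}$ that is not a defect. The terms defining $\psi^a_T$ then cancel in fours, so $\psi^a_T\equiv0$.

Cliques of $G_W$ have size at most $\max\{|W|,\Delta\}\le m$. We may therefore define, on all of $\mathcal X$,
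$$g_a=\exp\sum_{T\text{ a clique of }G_W}\psi_T^a.$$
These functions are Gibbs for $G_W$. By (2), $g_a=p_a$ within distance $m$ of $o$.

Let $f=p-\sum_ag_a$ and take any $v\in[W,o]$. Consider a subwindow of $[V\setminus W,v]$ whose free set consists of $2k$ pairwise nonadjacent sources. There each $g_a$ is a product, and $p$ is a sum of $k$ products because $2k\le u$.

If $f$ were not identically zero on $[V\setminus W,v]$, Lemma 2 would give a nonzero value within distance $|W|+2k\Delta\le m$ of $o$. This is impossible. These windows cover $\mathcal X$, so $p=\sum_ag_a$. ∎

*Proof of Lemma 6.* For each $i\in W$, choose a defect $\{i,j_i\}$ and a class $a_i$ witnessing it. Choose two values of source $i$ and two of source $j_i$ that give a nonzero $2\times2$ minor of $p_{a_i}$. Let $\mu_i$ be this minor, viewed as a function of the other sources.

Let $|T|\le m$ with $i,j_i\in T$, and let $[U,v]$ be a subwindow of $[T,o]$ with $i,j_i\notin U$. By Lemma 4, $\mu_i$ is a linear combination of at most $2k^2$ products on every subwindow of $[U,v]$. Lemma 2 gives:

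> (∗) If $\mu_i\not\equiv0$ on $[U,v]$, then it is nonzero at a point of $[U,v]$ within distance $(2k^2-1)\Delta$ of $v$.

**Step 1: placing many defects in one near window.** Apply (∗) with $v=o$ inside the window witnessing the defect. We obtain a set $T_i\supseteq N[i]\cup\{j_i\}$ with $|T_i|\le3k^2\Delta$, and a point $x^i\in[T_i,o]$ with $\mu_i(x^i)\ne0$.

Greedily choose $I_0\subseteq W$ of size $5k^3\Delta t'$ with the sets $N[i]$ pairwise disjoint. This is possible because each choice excludes at most $\Delta^2$ sources. Put $T=\bigcup_{i\in I_0}T_i$, so that $|T|\le15k^5\Delta^2t'\le m$. Choose $v\in[T,o]$ agreeing with $x^i$ on $N[i]$ for every $i\in I_0$.

**Step 2: exposing many defects simultaneously.** For $i\in I_0$, the function $\mu_i$ is not identically zero on $[T\setminus(N[i]\cup\{j_i\}),v]$, because this window contains a point equal to $x^i$ outside $j_i$. By (∗), the window contains a point $z^i$ with $\mu_i(z^i)\ne0$ within distance $(2k^2-1)\Delta$ of $v$.

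Let $S_i$ consist of $j_i$ and the sources at which $z^i$ differs from $v$. Then $S_i\subseteq T\setminus N[i]$ and $|S_i|\le2k^2\Delta$.

Draw an arc from $i$ to $i'\in I_0$ when $S_i$ meets $N[i']$. Outdegrees are at most $2k^2\Delta$, so every subgraph has a vertex of total degree at most $4k^2\Delta$. Greedy selection gives $I\subseteq I_0$ containing no arc, with
$$|I|\ge\frac{|I_0|}{4k^2\Delta+1}\ge kt'.$$

Put $U=I\cup(T\setminus N[I])$. Each $i\in I$ is a block by itself in $U\cup R_T$. Moreover, $[U,v]$ contains $[\{i,j_i\},z^i]$ for every $i\in I$.

Take a representation on $[U\cup R_T,v]$, with classes assigned by Lemma 4. If all terms of class $a_i$ had proportional factors at $i$, then $\mu_i(z^i)$ would vanish. Hence, at every $i\in I$, two terms of the same class differ. In addition, terms of different classes differ at more than $10kt'-8k\ge2kt'$ sources of $R_T$.

**Step 3: forming the new probe.** Restrict the terms to $[I\cup R_T,v]$, whose free sources are pairwise nonadjacent. While some two terms differ at a positive number of free sources smaller than $t'$, fix those sources at their values in $v$. Each round reduces the number of terms that are distinct up to a constant factor. So there are at most $k-1$ rounds, and fewer than $kt'$ sources are fixed.

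Now add together the terms that are proportional. The result is a probe of strength $t'$. Terms of different classes remain distinct. Some source of $I$ remains free, so some class contains two distinct terms. The order of the probe therefore exceeds $s$. ∎
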